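\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\Q{\mathbf{Q}}
\def\K{\mathbf{K}}
\def\U{\mathbf{U}}
\def\s{\mathbf{S}}
\def\P{\mathbf{P}}
\def\X{\mathbf{X}}
\def\uu{\mathbf{u}}
\def\M{\mathcal{M}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\CC{\mathcal{C}}
\def\viol{\mathrm{viol}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[LMI-relaxations without compactness]{Nonlinear optimal control via LMI-relaxations without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the hierarchy of LMI-relaxations that Lasserre, Henrion, Prieur and Tr\'elat associate with an optimal control problem (OCP) with polynomial data. It is known to converge when the state, control and target sets are compact and satisfy Putinar's condition. We replace these assumptions with a necessary and sufficient one. For arbitrary basic closed semi-algebraic sets, the relaxations are eventually bounded below and converge to the value of the weak formulation for \emph{every} polynomial cost if and only if one of them is bounded below for \emph{one} explicit test cost. We also characterize the convergence of the dual hierarchy and bound the speed of convergence. With controls in a ball or a polytope, the criterion holds for bilinear, feedforward and energy-preserving systems under any state constraints, and the error is $O(1/r)$ at order $r$ when the state ranges freely over $\RR^n$.
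\end{abstract}

\maketitle

\section{INTRODUCTION}

A nonlinear optimal control problem (OCP) can be relaxed to a linear program (LP) whose unknowns are occupation measures. Under convexity assumptions this \emph{weak} formulation has the same value as the OCP; see Vinter \cite{vinter}. For polynomial data, Lasserre, Henrion, Prieur and Tr\'elat \cite{lhpt} truncated the LP to a hierarchy of linear matrix inequality (LMI) relaxations. Their main result \cite[Theorem 3.6]{lhpt} states that the resulting lower bounds converge to the value of the LP, provided that the state set $\X$, the target $\K$ and the control set $\U$ are compact and satisfy Putinar's condition.

This assumption excludes every problem without state constraints. It also excludes two of the three examples of \cite{lhpt}, the double integrator and the Brockett integrator, for which convergence is left unsettled there. One can add a ball constraint when a bound on the trajectories is known, but this changes the relaxations, and the dual certificates are then valid in the ball only.

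Later work has mostly kept compactness or restored it. For discounted problems on compact sets with a regular value function, Korda, Henrion and Jones \cite{khj} obtained the rate $O(1/\log\log r)$ at order $r$. Schlosser, Tacchi and Lazarev \cite{stl} improved it to $O(1/\log r)$, and to a power of $1/r$ under further assumptions. Unbounded controls are treated by compactification in \cite{chk,shkk}. In static optimization, unbounded sets are handled by adding a sublevel constraint \cite{jll}, denominators \cite{mlm} or a regularization \cite{henrion}.

For uncontrolled systems, Fantuzzi and Goluskin \cite{fg} observed numerically that certificates imposed on all of $\RR^n$ can give very sharp bounds (see also \cite{goluskin}). They also gave examples where global certificates are not sharp or do not exist, and their convergence theorem assumes compactness. We know of no earlier result that tells when the unmodified hierarchy for an OCP converges on unbounded sets.

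\medskip

{\bf Contribution.} We let $\X$, $\K$ and $\U$ be arbitrary basic closed semi-algebraic sets, with arbitrary descriptions, and prove the following.

$\bullet$ One cost decides for all. The hierarchy converges, to a value other than $-\infty$, for every polynomial cost if and only if some relaxation bounds the moments of one even degree $2k$ larger than the degree of the dynamics (Theorem \ref{main}). This threshold on $k$ is sharp.

$\bullet$ The dual hierarchy has the same property if and only if a \emph{dynamic} version of Putinar's condition holds (Theorem \ref{dual}). This condition follows from the assumptions of \cite{lhpt}, and for large classes of systems it holds whatever $\X$ and $\K$ are (Proposition \ref{classes}).

$\bullet$ Whenever the criterion holds, the error at order $r$ is controlled by the sensitivity of the OCP to constraint violations of size $1/r$. Under an accessibility assumption, adding a large ball constraint saves at most a constant factor in the order, up to an exponentially small error (Theorem \ref{rate}).

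We also settle the two non-compact examples of \cite{lhpt}. With a bound on the terminal time, both converge. In contrast, the time-homogeneous relaxations of the Brockett integrator have the same value at all orders, and in general it is not the minimal time.

Several tools are borrowed. We use facial reduction, due to Borwein and Wolkowicz \cite{bw}, and the separation argument by which Archimedean Positivstellens\"atze are usually proved \cite{putinar,schmudgen}. The error bound combines the mollification of value functions, as in Fleming and Vermes \cite{fv}, with squared kernels, as in Fang and Fawzi \cite{ff}, and perturbations by high powers, as in Lasserre and Netzer \cite{ln}. The main new step is Lemma \ref{growth}, which turns one moment bound into geometric bounds on all moments.

\section{The control problem and its LP formulation}

\subsection{The optimal control problem}
Let $T>0$ and $x_0\in\RR^n$. Write $\xi=(t,x,u)\in\RR^N$, with $N=1+n+m$, and let $f\in\RR[\xi]^n$, $h\in\RR[\xi]$ and $H\in\RR[x]$. Let
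\[
\X=\{x: v_j(x)\geq0\ \forall j\},\quad
\K=\{x: \theta_j(x)\geq0\ \forall j\},\quad
\U=\{u: w_j(u)\geq0\ \forall j\}
\]
be defined by finite, possibly empty, families of nonzero polynomials. Put $\s:=[0,T]\times\X\times\U$, and collect the constraints in the lists
\[
\G:=\{1,\ t(T-t)\}\cup\{v_j\}\cup\{w_j\},\qquad \Theta:=\{1\}\cup\{\theta_j\}.
\]
A \emph{process} $\uu$ is a bounded measurable control $u:[0,T]\to\RR^m$ together with a solution on $[0,T]$ of
\[
\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0 .
\]
It is \emph{admissible} if $\xi(t):=(t,x(t),u(t))\in\s$ almost everywhere and $x(T)\in\K$. Its cost is $J(\uu):=\int_0^Th(\xi(t))\,dt+H(x(T))$, and $J^*$ is the infimum of $J$ over admissible processes. Throughout, $\inf\emptyset=+\infty$.

\subsection{Occupation measures}
For a function $\varphi(t,x)$, let $A\varphi:=\partial_t\varphi+\langle f,\nabla_x\varphi\rangle$ and $\varphi_T:=\varphi(T,\cdot)$. Consider the linear program
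\[
\P:\quad\left\{\begin{array}{l}
\displaystyle\inf_{\mu,\nu}\ \int h\,d\mu+\int H\,d\nu\\[2mm]
\displaystyle\mbox{s.t. }\int\varphi_T\,d\nu-\int A\varphi\,d\mu=\varphi(0,x_0),\quad\forall\varphi\in\RR[t,x],
\end{array}\right.
\]
where $\mu$ and $\nu$ are nonnegative measures on $\s$ and $\K$ with finite moments of all orders. For compact sets this is the LP of \cite{lhpt}. The \emph{occupation measures} of a process are the image $\mu^\uu$ of Lebesgue measure under $t\mapsto\xi(t)$, and $\nu^\uu:=\delta_{x(T)}$. They are feasible for $\P$ when $\uu$ is admissible, so $\inf\P\leq J^*$. The convexity assumption of \cite{lhpt} is:
\begin{itemize}
\item[(C)] for all $(t,x)\in[0,T]\times\X$, the set $f(t,x,\U)$ and the function $v\mapsto\inf\{h(t,x,u): u\in\U,\ f(t,x,u)=v\}$ are convex.
\end{itemize}

\begin{theorem}[Vinter \cite{vinter}; see {\cite[Theorem 2.3]{lhpt}}]\label{thvinter}
If $\X,\K,\U$ are compact, $\P$ is feasible and {\rm (C)} holds, then the OCP has an optimal solution and $\min\P=J^*$.
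\end{theorem}

\section{Semidefinite relaxations of $\P$ on arbitrary sets}

\subsection{The idea}
Under Putinar's condition a single inequality $c-|\xi|^2\geq0$ controls all moments, because it may be multiplied by squares. A bound derived from the dynamics cannot be used in this way, since a multiple of $A\varphi$ is in general not in the range of $A$.

However, $A$ is a derivation, so the odd powers of a quantity that decreases along trajectories also decrease, with an explicit certificate. A dual solution for our test cost is a polynomial $V$ such that, for a large constant $c$, the quantity $cV$ decreases faster than any coordinate $x_i$ can move. Thus $cV+x_i$ and $cV-x_i$ both decrease, and the sum of their $(2j+1)$-th powers bounds the moment of $x_i^{2j}$. The bounds grow geometrically in $j$, which is the growth of the moments of a measure with compact support.

\subsection{Notation and auxiliary results}
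A sequence $z=(z_\gamma)$ defines a linear functional by $L_z(\xi^\gamma)=z_\gamma$. The localizing matrix $M_r(g\,z)$ is the matrix of the form $(p,q)\mapsto L_z(gpq)$ on polynomials of degree at most $r$. We use the same notation for sequences $y=(y_\alpha)$ indexed by the monomials in $x$, and we set $d_g:=\lceil\deg g/2\rceil$.

Let $\M_r(\s)$ be the set of polynomials $\sum_{g\in\G}\sigma_gg$, where each $\sigma_g\in\RR[\xi]$ is a sum of squares (s.o.s.) and $\deg\sigma_gg\leq2r$. The union $\M(\s)$ of these cones is the quadratic module generated by $\G$. Define $\M_r(\K),\M(\K)\subset\RR[x]$ from $\Theta$ in the same way.

The set $\U$ satisfies \emph{Putinar's condition} if $c-|u|^2$ lies in the quadratic module of $\RR[u]$ generated by the $w_j$, for some $c$; similarly for $\X$, $\K$ and $\s$. The module then contains every polynomial that is positive on the set \cite{putinar}.

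\begin{proposition}\label{aux}
{\rm (a)} If $j\geq1$ and $|\gamma|\leq2j$, then $1+\sum_iX_i^{2j}\pm X^\gamma$ is s.o.s. in the indeterminates $X_i$.

{\rm (b)} If $L_z$ is nonnegative on squares and $|z_\gamma|\leq cR^{|\gamma|}$ for all $\gamma$, then $z$ is the moment sequence of a measure $\mu$ on $[-R,R]^N$. If moreover $L_z(gq^2)\geq0$ for all polynomials $q$, then $g\geq0$ on the support of $\mu$.
\end{proposition}

Item (a) follows from Hurwitz's theorem \cite{hurwitz} that $\sum_i\gamma_iX_i^{2j}-2jX^\gamma$ is s.o.s. when $|\gamma|=2j$, by setting one variable equal to $1$ and changing signs. The first part of (b) is due to Berg and Maserick \cite{bm}, and the second follows from the Weierstrass theorem.

\subsection{The LMI-relaxations}
A \emph{test function of order $r$} is a polynomial $\varphi\in\RR[t,x]$ of degree at most $2r+1-\max(1,\deg f)$. For $2r$ at least the degree of all the data, consider
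\begin{equation}\label{sdp}
\Q_r:\quad\left\{\begin{array}{l}
\displaystyle\inf_{y,z}\ L_z(h)+L_y(H)\\
M_{r-d_g}(g\,z)\succeq0,\quad g\in\G\\
M_{r-d_\theta}(\theta\,y)\succeq0,\quad\theta\in\Theta\\
L_y(\varphi_T)-L_z(A\varphi)=\varphi(0,x_0),\quad\varphi\mbox{ test function of order }r.
\end{array}\right.
\end{equation}
We call the last constraints the Liouville equations. The feasible set $\F_r$ does not depend on the cost. Truncation maps $\F_{r+1}$ into $\F_r$, and $\inf\Q_r\leq\inf\Q_{r+1}\leq\inf\P$.

Fix any integer $k\geq1$ with $2k>\deg f$, and let
\begin{equation}\label{rho}
\rho(\xi):=1+\xi_1^{2k}+\cdots+\xi_N^{2k}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Let $\X,\K,\U$ be arbitrary basic closed semi-algebraic sets. The following are equivalent.
\begin{itemize}
\item[(a)] For the cost $(h,H)=(-\rho,0)$, one has $\inf\Q_r>-\infty$ for some $r$.
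\item[(b)] For every polynomial cost $(h,H)$, one has $\inf\P>-\infty$ and $\inf\Q_r\uparrow\inf\P$ as $r\to\infty$.
\end{itemize}
When they hold:
\begin{itemize}
\item[(i)] if $\P$ is infeasible, then $\Q_r$ is infeasible for large $r$;
\item[(ii)] if $\P$ is feasible, then all its feasible measures are supported in a fixed cube, and its infimum is attained;
\item[(iii)] if $\P$ is feasible, $\U$ is compact and {\rm (C)} holds, then the OCP has an optimal solution and $\inf\Q_r\uparrow J^*$.
\end{itemize}
\end{theorem}

The proof is in \S\ref{proofmain}. Condition (a) concerns a single semidefinite program. By (ii) it forces the admissible processes to be uniformly bounded, but no bound has to be known or imposed. Boundedness of the processes is not sufficient; see \S\ref{sharp}. Item (i) says that the certificates of non controllability proposed in \cite{lhpt} detect every infeasible weak problem.

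\subsection{The dual relaxations}
The dual of $\Q_r$ is
\[
\Q_r^*:\quad\sup_\varphi\ \{\varphi(0,x_0)\ :\ h+A\varphi\in\M_r(\s),\quad H-\varphi_T\in\M_r(\K)\},
\]
over test functions of order $r$, and $\sup\Q_r^*\leq\inf\Q_r$. A feasible $\varphi$ is a subsolution of the Hamilton--Jacobi--Bellman equation on the whole, possibly unbounded, set $[0,T]\times\X$.

\begin{defn}
The \emph{dynamic Putinar condition} holds if there is $V\in\RR[t,x]$ with
\begin{equation}\label{dp}
-AV-\rho\in\M(\s),\qquad V_T\in\M(\K).
\end{equation}
\end{defn}

This condition involves neither the cost nor $x_0$.

\begin{theorem}\label{dual}
One has $\sup\Q_r^*\uparrow\inf\P>-\infty$ for every polynomial cost if and only if the dynamic Putinar condition holds. In that case condition {\rm (a)} of Theorem \ref{main} holds.
\end{theorem}

For a proof see \S\ref{proofdual}.

\begin{remark}\label{slater}
Call the problem \emph{nondegenerate} if no nonzero polynomial vanishes on the supports of all the $\mu^\uu$, and none on the supports of all the $\nu^\uu$, with $\uu$ admissible. An average of finitely many of these pairs then makes all matrices in (\ref{sdp}) positive definite. By semidefinite duality, $\Q_r^*$ has a solution of value $\inf\Q_r$ whenever the latter is finite. Hence, for nondegenerate problems, condition (a) is equivalent to (\ref{dp}).
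\end{remark}

\begin{proposition}\label{classes}
Let $\U$ satisfy Putinar's condition. Suppose that $x$ splits into blocks $x^1,\ldots,x^p$, and that for each $i$ there are $E_i\in\RR[x]$, $c_i\geq0$ and $b_i\in\RR[t,x^1,\ldots,x^{i-1},u]$ such that
\[
E_i-|x^i|^2\mbox{ is s.o.s.},\qquad c_iE_i+b_i-AE_i\in\M(\s).
\]
Then the dynamic Putinar condition holds. This applies, for any $\K$, in each of the following cases:
\begin{itemize}
\item[(i)] $\X$ satisfies Putinar's condition and $f$ is arbitrary;
\item[(ii)] $\X$ is arbitrary and $\dot x^i=B_i(t,u)x^i+e_i(t,x^1,\ldots,x^{i-1},u)$ for all $i$, with polynomial matrices $B_i$ and polynomial vectors $e_i$;
\item[(iii)] $\X$ is arbitrary and $c(1+|x|^2)-\langle x,f\rangle\in\M(\s)$ for some $c\geq0$.
\end{itemize}
\end{proposition}

The proof is in \S\ref{proofclasses}. Case (i) contains the setting of \cite{lhpt}. Case (ii) contains all systems that are affine in the state and all strictly feedforward systems. Case (iii) contains the Lorenz, rigid body and van der Pol equations with additive controls.

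\subsection{Two variants}\label{variants}
In (\ref{sdp}) the localizing matrices involve all the variables, as is now customary. The relaxation printed in \cite{lhpt} is weaker: it localizes $t(T-t)$, $v_j$ and $w_j$ only against polynomials in $t$, in $x$ and in $u$, respectively. Denote it by $\widehat\Q_r$. On unbounded sets the difference matters, since $\widehat\Q_r$ can fail for a scalar linear system (\S\ref{sharp}). For $\widehat\Q_r$ we prove only a sufficient condition, which contains \cite[Theorem 3.6(i)]{lhpt}.

\begin{proposition}\label{marginal}
Let $\U$ satisfy Putinar's condition. Suppose that $\X$ satisfies it too, or else that each $f_i$ depends only on $t,u,x_1,\ldots,x_{i-1}$. Then $\inf\widehat\Q_r\uparrow\inf\P$ for every polynomial cost.
\end{proposition}

For a proof see \S\ref{proofmarginal}.

\medskip\noindent
{\bf Free terminal time.} If the terminal time is free in $[0,T]$, then $\nu$ lives on $[0,T]\times\K$, one adds $t(T-t)$ to $\Theta$, and $\varphi_T$ stands for $\varphi$ itself. Theorem \ref{thvinter} holds in this setting \cite{vinter}. So do Theorems \ref{main} and \ref{dual} and Proposition \ref{classes}, since their proofs use only that $\varphi\mapsto\varphi_T$ is an algebra homomorphism onto the terminal polynomials and that $(T-t)_T\in\M(\K)$. Proposition \ref{marginal} also holds, provided that $\K$ satisfies Putinar's condition.

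\section{Speed of convergence}

In this section the terminal time is fixed. With $a^-:=\max(0,-a)$, measure the constraint violation of a process by
\[
\viol(\uu):=\sum_{g\in\G}\int_0^Tg^-(\xi(t))\,dt+\sum_{\theta\in\Theta}\theta^-(x(T)).
\]

\begin{theorem}\label{rate}
Assume condition {\rm (a)} of Theorem \ref{main}, and let $\P$ be feasible. There is $R_1>0$ such that the following holds for every polynomial cost.
\begin{itemize}
\item[(i)] Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and suppose that
\begin{equation}\label{omega}
J(\uu)\geq\min\P-\omega(\viol(\uu))
\end{equation}
for all processes with $|x(t)|_\infty,|u(t)|_\infty\leq R_1$ on $[0,T]$. Then
\[
0\leq\min\P-\inf\Q_r=O\big(\omega(1/r)+1/r\big).
\]
\item[(ii)] Let $\Q_r^{\rm ball}$ be obtained by adding $R_1^2-|\xi|^2$ to $\G$ and $R_1^2-|x|^2$ to $\Theta$. Suppose that $\P$ has a feasible pair of measures, each of which dominates a positive multiple of Lebesgue measure on some ball. Then there is an integer $C$ such that, for large $r$,
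\[
\inf\Q_r\ \leq\ \inf\Q_r^{\rm ball}\ \leq\ \inf\Q_{Cr}+2^{-r}.
\]
\end{itemize}
\end{theorem}

The proof is in \S\ref{proofrate}. By weak compactness of occupation measures on a cube, (\ref{omega}) always holds for some $\omega$ tending to $0$ at $0$. No smoothness of the value function is required. We do not claim that the bound in (i) is optimal; under the assumption of (ii), every polynomial rate for the compact hierarchy is also a rate for $\Q_r$.

\begin{corollary}\label{free}
Under the assumptions of Theorem \ref{rate}, let $\X=\K=\RR^n$. Then $\min\P-\inf\Q_r=O(r^{-\alpha})$ for some $\alpha\in(0,1]$. One may take $\alpha=1$ if $\U$ is the ball $\{1-|u|^2\geq0\}$ or a polytope given by affine inequalities.
\end{corollary}

\begin{proof}
By the {\L}ojasiewicz inequality, ${\rm dist}(u,\U)\leq C(\sum_jw_j^-(u))^\alpha$ for $|u|_\infty\leq R_1$, and $\alpha=1$ is valid in the two special cases. Take a process as in (\ref{omega}), with $\viol(\uu)=\epsilon$, and let $\bar u(t)$ be a measurable selection of a point of $\U$ nearest to $u(t)$. Jensen's inequality gives $\Vert u-\bar u\Vert_{L^1}\leq C\epsilon^\alpha$.

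If $\epsilon$ is below a fixed threshold, Gronwall's lemma shows that $\bar u$ defines an admissible process of cost at most $J(\uu)+C\epsilon^\alpha$. So (\ref{omega}) holds with $\omega(\epsilon)=C\epsilon^\alpha$. Above the threshold it holds after enlarging $C$, because $J$ is bounded on the processes considered.
\end{proof}

\section{Examples}

\subsection{The double integrator}
Let $\dot x_1=x_2$, $\dot x_2=u$, with $\X=\{x_2+1\geq0\}$, $\U=\{1-u^2\geq0\}$ and $\K=\{-|x|^2\geq0\}$. Consider the minimal time problem, with terminal time free in $[0,T]$. After exchanging $x_1$ and $x_2$, Propositions \ref{classes}(ii) and \ref{marginal} apply, and (C) holds. Hence $\inf\Q_r$ and $\inf\widehat\Q_r$ both converge to the minimal time whenever it is at most $T$. The additional bound on the state discussed in \cite[\S5.1]{lhpt} is not needed.

\subsection{The Brockett integrator}
Let
\[
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1x_2-u_2x_1,
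\]
with $\X=\RR^3$, $\U=\{1-|u|^2\geq0\}$ and the origin as target. With terminal time free in $[0,T]$, the same conclusion holds.

For such problems \cite{lhpt} also proposes to drop the variable $t$. The relaxation then minimizes $L_z(1)$ over sequences indexed by the monomials in $(x,u)$, subject to $M_r(z)\succeq0$, $M_{r-1}((1-|u|^2)z)\succeq0$ and $L_z(A\varphi)=\varphi(0)-\varphi(x_0)$ for $\varphi\in\RR[x]$ of degree less than $2r$.

\begin{proposition}
For every $r\geq1$, this time-homogeneous relaxation has the value $(x_{01}^2+x_{02}^2)^{1/2}$. The same holds if $1-|u|^2$ is localized against polynomials in $u$ only.
\end{proposition}

\begin{proof}
The system is controllable, so a trajectory from $x_0$ to $0$ can pass through any state and use any constant control just afterwards. As in Remark \ref{slater}, the relaxation is strictly feasible. Its value is therefore $\varphi(x_0)-\varphi(0)$ for some polynomial $\varphi$ with $1+A\varphi\geq0$ on $\RR^3\times\U$.

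Here $A=u_1Y_1+u_2Y_2$, with $Y_1=\partial_1+x_2\partial_3$ and $Y_2=\partial_2-x_1\partial_3$. The polynomials $Y_1\varphi$ and $Y_2\varphi$ are bounded on $\RR^3$, hence equal to constants $a_1,a_2$ with $|a|\leq1$. Then $-2\partial_3\varphi=[Y_1,Y_2]\varphi=0$, so $\varphi-\varphi(0)=a_1x_1+a_2x_2$. Conversely, if $|a|=1$, this $\varphi$ is dual feasible, since $2(1+\langle a,u\rangle)=|u+a|^2+(1-|u|^2)$.
\end{proof}

For $x_0=(0,0,1)$ the value is $0$ at every order, whereas the minimal time is $\sqrt{2\pi}$. In particular, the positive values reported for this point in \cite[Table 5]{lhpt} cannot be exact values of the time-homogeneous relaxations.

\subsection{Sharpness of the statements}\label{sharp}

{\bf Bounded trajectories are not enough, and {\rm (a)} is weaker than (\ref{dp}).} Let
\[
\dot x_1=x_1x_2,\qquad\dot x_2=au,\qquad x_0=(1,0),
\]
with $a\in\{0,1\}$, $\X=\K=\RR^2$, $\U=\{1-u^2\geq0\}$ and $k=2$. No solution blows up, and the admissible processes are uniformly bounded. Yet (\ref{dp}) fails. Indeed, integrating it along the solution issued from $(1,\sigma)$ with $u=0$ would give $V(0,1,\sigma)\geq\int_0^Te^{4\sigma t}dt$ for all $\sigma$, which no polynomial satisfies.

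For $a=1$ the pair $(\log x_1,x_2)$ is a double integrator, so the problem is nondegenerate. Thus $\inf\Q_r=-\infty$ for the cost $-\rho$ and all $r$, although $J^*$ is finite.

For $a=0$ the test function $(T-t)x_2^2$ gives $L_z(x_2^2)=0$, hence $L_z(x_2q)=0$ whenever $\deg q\leq r$. For large $r$, the test function $(T-t)x_1^4$ then gives $L_z(x_1^4)=T$. So (a) holds, and the primal hierarchy converges for all costs while the dual one does not.

\medskip\noindent
{\bf The inequality $2k>\deg f$ must be strict.} Let $k\geq1$, $T=1$, $x_0=0$, $\X=\K=\{1-x^2\geq0\}$, $\U=\RR^3$ and $f=u_1^{2k}+u_2^{2k}+u_3^{2k}$. On $\F_r$ one has $L_z(f)=L_y(x)\leq1$, so $L_z(\rho)\leq4$ for large $r$.

Let $H=0$, and let $h(u)$ be $u_1^{2k}$ times the Motzkin form. This form of degree $2k+6$ is nonnegative and not s.o.s., and $\min\P=0$. The s.o.s. cone in degree $2r$ is closed, so some functional $\ell$ is nonnegative on it and has $\ell(h)<0$. For $\sigma>0$ and $\epsilon=\sigma^{-2k-1}$, put
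\[
\ell_\sigma(p):=\epsilon\,\ell(p(\sigma\,\cdot))+(1-\epsilon\,\ell(1))\,p(0).
\]
For large $\sigma$, this functional is nonnegative on squares and $c:=\ell_\sigma(f)\in[0,1]$. Then $L_z(p):=\int_0^1\ell_\sigma(p(t,ct,\cdot))\,dt$ and $L_y(q):=q(c)$ define a point of $\F_r$ of cost $\sigma^5\ell(h)$. Hence $\inf\Q_r=-\infty$ for all $r$.

\medskip\noindent
{\bf Localizing on the marginals is not enough.} Let $\dot x=x+u$, $x_0=0$, $\X=\K=\RR$, $\U=\{1-u^2\geq0\}$ and $(h,H)=(-x^2,0)$. By Proposition \ref{classes}, $\inf\Q_r\uparrow\min\P$. We claim that $\inf\widehat\Q_r=-\infty$ for all $r$.

Otherwise, by nondegeneracy, duality gives a polynomial $V$ with $V_T\geq0$ such that $-AV-x^2$ is an s.o.s. plus a polynomial in $t$ plus a polynomial in $u$. So $x\mapsto-\partial_tV-x\partial_xV-x^2$ is bounded below for every real $t$. The leading term $p(t)x^D$ of $V$ must then have $D\geq2$. If $D$ is odd, then $p'+Dp=0$. If $D$ is even, then $e^{Dt}p(t)$ is nonincreasing on $\RR$, tends to $0$ at $-\infty$ and is nonnegative at $T$. In both cases $p=0$, a contradiction.

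\appendix
\section{Proofs}

\subsection{Two lemmas}
Let $\CC_r$ be the set of pairs $(h,H)$ for which $\Q_r^*$ has a feasible $\varphi$ with $\varphi(0,x_0)\geq0$. These sets are convex cones, increasing in $r$. The cone $\CC_r$ contains $\M_r(\s)\times\M_r(\K)$, as well as
\begin{equation}\label{lines}
\pm\big(-A\varphi,\ \varphi_T-\varphi(0,x_0)\big)
\end{equation}
for every test function $\varphi$ of order $r$. If $(h,H)\in\CC_r$, then $L_z(h)+L_y(H)\geq0$ on $\F_r$.

For $p\in\RR[\xi]$ and $c\in\RR$, write $p\preceq_rc$ if $(-p,c)\in\CC_r$. This is a certificate that $L_z(p)\leq c$ on $\F_r$. By (\ref{lines}), for a test function $\Phi$ of order $r$,
\begin{equation}\label{rule}
-A\Phi-p\in\M_r(\s)\ \mbox{ and }\ \Phi_T\in\M_r(\K)\quad\Longrightarrow\quad p\preceq_r\Phi(0,x_0).
\end{equation}
For instance, $\Phi=T-t$ gives $1\preceq_rT$.

\begin{lemma}\label{growth}
Under the dynamic Putinar condition, there are $R\geq1$ and an integer $C$ such that, for all $\gamma$ and $\alpha$,
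\[
\big(\pm\xi^\gamma,\ R^{|\gamma|+1}\big)\in\CC_{C(|\gamma|+1)},\qquad
\big(0,\ R^{|\alpha|+1}\pm x^\alpha\big)\in\CC_{C(|\alpha|+1)}.
\]
\end{lemma}

\begin{proof}
Call $p\in\RR[\xi]$ \emph{tame} if there are $R$ and $C$ with $p^{2j}\preceq_{Cj}R^j$ for all $j\geq1$. If $p_1,\ldots,p_l$ are tame, Proposition \ref{aux}(a) gives, with common constants,
\begin{equation}\label{mono}
\pm p_1^{\gamma_1}\cdots p_l^{\gamma_l}\preceq_{Cj}T+lR^j,\qquad|\gamma|\leq2j.
\end{equation}
It follows that every polynomial in $p_1,\ldots,p_l$ is tame: its $2j$-th power has degree $O(j)$ in the $p_i$, and the sum of the absolute values of its coefficients grows geometrically.

Moreover, if $q$ is tame and $q-p^2\in\M(\s)$, then $p$ is tame. Indeed, $b:=(1+q)/2$ is tame, $b^2-q$ is a square, and $b^{2j}-p^{2j}$ is the product of $b^2-p^2\in\M(\s)$ with an s.o.s. of degree $O(j)$.

We show that all coordinates are tame. For $t$, this follows from $T^2-t^2=2t(T-t)+(T-t)^2$.

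\emph{The state.} Let $V$ satisfy (\ref{dp}), and fix $i$. By Proposition \ref{aux}(a), there is $c>0$ such that both $c\rho-1\pm f_i$ are s.o.s. With $\psi_\pm:=cV\pm x_i$,
\[
-A\psi_\pm-1=c(-AV-\rho)+(c\rho-1\mp f_i)\in\M(\s).
\]
Let
\[
\Phi:=\frac{\psi_+^{2j+1}+\psi_-^{2j+1}}{2(2j+1)}
=\frac{cV}{2j+1}\sum_{l=0}^j\binom{2j+1}{2l}(cV)^{2j-2l}x_i^{2l}.
\]
Then $\Phi_T$ is $V_T$ times an s.o.s., so $\Phi_T\in\M(\K)$. Since $A$ is a derivation,
\[
-A\Phi-x_i^{2j}=\frac12\sum_\pm\psi_\pm^{2j}(-A\psi_\pm-1)+\sum_{l=0}^{j-1}\binom{2j}{2l}(cV)^{2j-2l}x_i^{2l}\ \in\M(\s).
\]
All degrees are $O(j)$, and $|\Phi(0,x_0)|\leq(c|V(0,x_0)|+|x_{0i}|)^{2j+1}$. By (\ref{rule}), $x_i$ is tame.

\emph{The control.} Since $\deg f<2k$, we can write $-AV=\sum_{|\beta|<2k}a_\beta(t,x)u^\beta$. For $\epsilon>0$, the term $a_\beta u^\beta$ is a monomial of degree at most $2k$ in $\epsilon^{-|\beta|}a_\beta,\epsilon u_1,\ldots,\epsilon u_m$. Hence
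\[
1+(\epsilon^{-|\beta|}a_\beta)^{2k}+\epsilon^{2k}\sum_lu_l^{2k}-a_\beta u^\beta
\]
is s.o.s. Summing over $\beta$ with $\epsilon$ small, we find $b\in\RR[t,x]$ such that $b+\frac12\sum_lu_l^{2k}+AV$ is s.o.s. Adding $-AV-\rho$ and some squares gives $2b-2-u_l^{2k}\in\M(\s)$, and therefore $2b-u_l^2\in\M(\s)$. As $b$ is tame, so is $u_l$.

The first assertion now follows from (\ref{mono}). For the second, note that $Ax^\alpha$ has degree at most $|\alpha|+\deg f$, and that the absolute values of its coefficients sum to $O(|\alpha|)$. Apply the first assertion to $\pm Ax^\alpha$, add (\ref{lines}) with $\varphi=x^\alpha$, and enlarge $R$ and $C$.
\end{proof}

The second lemma deals with a possible duality gap.

\begin{lemma}\label{facial}
Assume condition {\rm (a)} of Theorem \ref{main}, and that no $\F_r$ is empty. Then one can add finitely many polynomials to $\G$ and $\Theta$ so that the enlarged lists satisfy the dynamic Putinar condition and, for large $r$, truncation maps $\F_{2r}$ into the feasible set $\F'_r$ of the new relaxation.
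\end{lemma}

The polynomials added to $\G$ may involve all of $t,x,u$. This is harmless, since Lemma \ref{growth} and the proof of Theorem \ref{dual} do not use the product form of $\s$.

\begin{proof}
Let $L_z(\rho)$ be bounded above on $\F_{r_1}$. For $g\in\G$, let $Z_g$ be the intersection of the kernels of $M_{r_1-d_g}(g\,z)$ over $\F_{r_1}$, viewed as a space of polynomials. Define $Z_\theta$ for $\theta\in\Theta$ in the same way. The kernel of a sum of positive semidefinite matrices is the intersection of their kernels. So at a suitable average of finitely many points of $\F_{r_1}$, the kernels are exactly the $Z_g$ and $Z_\theta$.

Replace each constraint $M_{r_1-d_g}(g\,z)\succeq0$ with the linear equations
\[
L_z(gpq)=0,\qquad p\in Z_g,\quad\deg q\leq r_1-d_g,
\]
and semidefiniteness on a complement of $Z_g$. Do the same for $y$. The feasible set is unchanged, and the new program is strictly feasible. Its value for the cost $(-\rho,0)$ is finite, so its dual has a solution. In terms of polynomials, there is a test function $\varphi$ with
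\[
-\rho+A\varphi\in\M(\s)+I,\qquad-\varphi_T\in\M(\K)+I_T,
\]
where the ideals $I$ and $I_T$ are generated by the products $gp$ and $\theta p$, with $p$ in a basis of $Z_g$ and $Z_\theta$ respectively.

Add the polynomials $\pm gp$ to $\G$ and $\pm\theta p$ to $\Theta$. Since $4q=(q+1)^2-(q-1)^2$, the new modules contain $I$ and $I_T$. So $V=-\varphi$ satisfies (\ref{dp}) for the enlarged lists.

Finally, let $(y,z)\in\F_{2r}$ with $r\geq r_1$, and let $p\in Z_g$. Then $L_z(gp^2)=0$ and $M_{2r-d_g}(g\,z)\succeq0$, so $L_z(gpq)=0$ whenever $\deg q\leq2r-d_g$. Hence the localizing matrices of $\pm gp$ in the new relaxation of order $r$ vanish. The same holds for $y$.
\end{proof}

\subsection{Proof of Theorem \ref{dual}}\label{proofdual}
If $\Q_r^*$ has a feasible point $\varphi$ for the cost $(-\rho,0)$, then $V=-\varphi$ satisfies (\ref{dp}). This proves necessity. Conversely, assume (\ref{dp}). Then $-V$ is such a feasible point for large $r$, and (a) follows by weak duality.

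Let $\CC:=\bigcup_r\CC_r$. By Lemma \ref{growth}, for every $(h,H)$ there is $c$ with $(0,c)\pm(h,H)\in\CC$. Hence $\inf\P>-\infty$, and $(0,1)$ is an algebraic interior point of $\CC$ in $\RR[\xi]\times\RR[x]$.

Let $c\in\RR$, and suppose that $(h,H-c)\notin\CC$. By Eidelheit's separation theorem for a convex set with an algebraic interior point, there is a nonzero linear functional $(L_z,L_y)$ that is nonnegative on $\CC$ and nonpositive at $(h,H-c)$. It is positive at the interior point $(0,1)$, so we may take $L_y(1)=1$.

By Lemma \ref{growth}, $|z_\gamma|\leq R^{|\gamma|+1}$ and $|y_\alpha|\leq R^{|\alpha|+1}$. Since $\CC\supset\M(\s)\times\M(\K)$, Proposition \ref{aux}(b) represents $z$ and $y$ by compactly supported measures on $\s$ and $\K$. By (\ref{lines}) they are feasible for $\P$, and their cost is at most $c$.

Consequently, for every real $c<\inf\P$ one has $(h,H-c)\in\CC_r$ for some $r$. Adding $c$ to the corresponding test function gives $\sup\Q_r^*\geq c$. \qed

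\subsection{Proof of Theorem \ref{main}}\label{proofmain}
Clearly (b) implies (a). Assume (a). If some $\F_r$ is empty, then $\P$ is infeasible and there is nothing to prove. Otherwise apply Lemma \ref{facial}, and mark the enlarged problem with a prime. By Theorem \ref{dual},
\[
\inf\P\geq\inf\Q_{2r}\geq\inf\Q_r'\geq\sup(\Q_r')^*\ \longrightarrow\ \inf\P'\geq\inf\P,
\]
and $\inf\P'>-\infty$. This proves (b). For the zero cost all the $\inf\Q_r$ vanish, so $\P$ is feasible. This proves (i).

By Lemmas \ref{growth} and \ref{facial}, there are $R,C_*\geq1$ such that every $(y,z)\in\F_r$ satisfies
\begin{equation}\label{star}
|z_\gamma|\leq R^{|\gamma|+1},\quad|y_\alpha|\leq R^{|\alpha|+1}\qquad\mbox{whenever }\ |\gamma|,|\alpha|\leq r/C_*-1.
\end{equation}
The moments of a feasible pair of $\P$ satisfy these bounds in all degrees, so the measures are supported in $[-R,R]^N$ and $[-R,R]^n$. Their masses are $T$ and $1$. The feasible set of $\P$ is thus weakly compact, which gives (ii).

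By (ii), intersecting $\X$ and $\K$ with $[-R,R]^n$ changes neither $\P$ nor the admissible processes. So (iii) follows from Theorem \ref{thvinter}. \qed

\subsection{Proof of Proposition \ref{classes}}\label{proofclasses}
Call $p$ \emph{dominated} if $p\preceq_rc$ for some $r$ and $c$. Dominated polynomials form a convex cone that contains the constants and $-\M(\s)$. It suffices to show that $\rho$ is dominated: if $\varphi$ certifies $\rho\preceq_rc$, then $V=c-\varphi$ satisfies (\ref{dp}).

By Putinar's theorem on $[0,T]\times\U$, all of $\RR[t,u]$ is dominated. Assume by induction that all of $\RR[t,x^1,\ldots,x^{i-1},u]$ is dominated, and drop the index $i$ from $E_i,c_i,b_i$. Let $j\geq2$ be even. The polynomials $E^{j-1}$ and $1+E^j+b^j-E^{j-1}b$ are s.o.s., so
\[
G:=j(c+1)E^j+j(1+b^j)-A(E^j)\in\M(\s).
\]
Let $q\in\RR[t]$ be close to $e^{(j(c+1)+1)(T-t)}$ in $C^1([0,T])$, and put $\sigma:=q^2$. Then $\tau:=-\sigma'-j(c+1)\sigma-1$ is positive on $[0,T]$, so $\tau\in\M(\s)$. The polynomial $\Phi:=\sigma E^j$ is a square, and
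\[
-A\Phi-\big(E^j-j\sigma(1+b^j)\big)=\tau E^j+\sigma G\in\M(\s).
\]
By (\ref{rule}) and the induction hypothesis, $E^j$ is dominated. So is $x_l^{2j}$ for each coordinate $x_l$ of the block, because $E^j-x_l^{2j}$ is s.o.s. As $j$ is arbitrarily large, Proposition \ref{aux}(a) shows that all of $\RR[t,x^1,\ldots,x^i,u]$ is dominated. This completes the induction.

In cases (i) and (iii), take one block, $E_1=|x|^2$ and $b_1$ constant; in case (i) use Putinar's theorem on $\s$. In case (ii), take $E_i=|x^i|^2$ and $b_i=|e_i|^2$. Each entry $B$ of $B_i$ satisfies $c-B^2\in\M(\s)$ for large $c$, and the claim follows by summing the identities
\[
cx_l^2+x_{l'}^2-2Bx_lx_{l'}=(c-B^2)x_l^2+(Bx_l-x_{l'})^2
\]
and $|x^i|^2+|e_i|^2-2\langle x^i,e_i\rangle=|x^i-e_i|^2$. \qed

\subsection{Proof of Proposition \ref{marginal}}\label{proofmarginal}
We may assume that every $\widehat\Q_r$ is feasible. We first show that each moment is bounded on the feasible set for large $r$.

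If $c-|u|^2$ lies in the module of $\U$, then so does $c^j-u_l^{2j}$, and hence $L_z(u_l^{2j})\leq Tc^j$ for large $r$. The same argument applies to $t$, and to $x$ in the first case. In the second case, the test function $(T-t)x_i^{2j}$ gives
\[
L_z(x_i^{2j})=Tx_{0i}^{2j}+2jL_z(x_i^{2j-1}b),\qquad b:=(T-t)f_i .
\]
(For free terminal time there is an additional term in $y$; Putinar's condition on $\K$ then bounds the moments of $y$ directly.) The binary form $\frac12X^{2j}+c_jY^{2j}-2jX^{2j-1}Y$ is nonnegative for large $c_j$, hence s.o.s. Thus $L_z(x_i^{2j})\leq2Tx_{0i}^{2j}+2c_jL_z(b^{2j})$. Induction on $i$ and Proposition \ref{aux}(a) bound every moment of $z$. The Liouville equations then bound those of $y$.

A diagonal limit of nearly optimal solutions gives infinite sequences $(y,z)$ that are feasible for every $\widehat\Q_r$ and have cost $\lim_r\inf\widehat\Q_r$. It suffices to show that they grow at most geometrically. Indeed, Proposition \ref{aux}(b), applied to $y$, to $z$ and to the marginals of $z$, then yields a feasible pair for $\P$ with that cost.

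In the first case, geometric growth follows from the bounds above. In the second case, fix $q\in\RR[\xi]$. For $p\in\RR[t,u]$,
\begin{equation}\label{cs}
L_z(pq^2)^2\leq L_z(p^2)\,L_z(q^4).
\end{equation}
So $p\mapsto L_z(pq^2)$ has geometrically bounded moments, and is represented by a compactly supported measure $\mu_q$. The measure $\mu_1$ is supported in $[0,T]\times\U$, by the constraints on the marginals. Inequality (\ref{cs}) extends to continuous $p$, so the support of $\mu_q$ is contained in that of $\mu_1$.

Hence $L_z(gq^2)\geq0$ for $g=t(T-t)$ and $g=w_j$. So $(y,z)$ is feasible for every relaxation $\Q_r$ of the problem without state constraints. Proposition \ref{classes}(ii) and Lemma \ref{growth} give the geometric growth. \qed

\subsection{Proof of Theorem \ref{rate}}\label{proofrate}
Take $R\geq\max(1,T,|x_0|_\infty)$ in (\ref{star}), and put $R_1:=4NR+1$. For an entire function $F=\sum F_\gamma\xi^\gamma$ with real coefficients, let $\Vert F\Vert_R:=\sum|F_\gamma|R^{|\gamma|}$. This norm is submultiplicative.

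Let $a,p$ be polynomials with $\Vert a\Vert_R\leq1/2$, and let $l\geq1$. The univariate polynomial $1-X+X^{2l}$ is nonnegative, hence s.o.s. So if (\ref{star}) applies up to the degree of $a^{2l}p^2$, then
\begin{equation}\label{ball}
L_z\big((1-a)p^2\big)\geq-L_z(a^{2l}p^2)\geq-R\,4^{-l}\Vert p\Vert_R^2,
\end{equation}
and similarly for $y$.

\medskip
We first prove Item (i). Let $2d$ exceed the degrees of all the data, and put
\[
g_*:=1-\frac1{2N}\sum_{i=1}^N(\xi_i/R)^{2d},\qquad
\theta_*:=1-\frac1{2N}\sum_{i=1}^n(x_i/R)^{2d}.
\]
Let $\G_*:=\G\cup\{g_*\}$ and $\Theta_*:=\Theta\cup\{\theta_*\}$. For some $c>0$,
\begin{equation}\label{far}
g_*^-(\xi)\geq\max(1,c|\xi|^{2d})\qquad\mbox{if }|\xi|_\infty\geq R_1-1,
\end{equation}
and likewise for $\theta_*$. Let $r$ be large, let $(y,z)\in\F_r$, and let $s$ be the largest integer with $C_*(6s+1)\leq r$. Below, constants $C$ do not depend on $r,y,z$, nor on the parameters $\delta,\lambda,\Lambda$.

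\smallskip
\emph{Step 1: extension to entire functions.} Let $F_{\leq s}$ be the Taylor polynomial of $F$ of degree $s$ at $0$, and set $L_z(F):=L_z(F_{\leq6s})$; similarly for $y$. Then
\[
|L_z(F)|\leq R\Vert F\Vert_R,\qquad\Vert F-F_{\leq s}\Vert_R\leq2^{-s}\Vert F\Vert_{2R}.
\]
Replace $F$ with $F_{\leq s}$, and use the localizing constraint if $g\in\G$, or (\ref{ball}) with $l=\lfloor s/d\rfloor$ if $g=g_*$. This gives
\begin{equation}\label{pos}
L_z(gF^2)\geq-C2^{-s/d}\Vert F\Vert_{2R}^2,\qquad g\in\G_*,
\end{equation}
and similarly for $y$ and $\Theta_*$. For entire $\psi(t,x)$ one has $\Vert A\psi\Vert_R+\Vert\psi_T\Vert_R+|\psi(0,x_0)|\leq C\Vert\psi\Vert_{2R}$. Taking $\psi=\varphi-\varphi_{\leq s}$ and using the Liouville equation for $\varphi_{\leq s}$, we get, for entire $\varphi(t,x)$,
\begin{equation}\label{liou}
|L_y(\varphi_T)-L_z(A\varphi)-\varphi(0,x_0)|\leq C2^{-s}\Vert\varphi\Vert_{4R}.
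\end{equation}

\smallskip
\emph{Step 2: a squared kernel.} Let $\kappa$ be a real function on $\RR$ with $\int\kappa^2=1$ whose Fourier transform is smooth and compactly supported. For $0<\delta\leq1$ and $\eta\in\RR^N$, put
\[
\chi_\eta(\xi):=\prod_i\delta^{-1/2}\kappa(\zeta_i),\qquad\zeta:=(\xi-\eta)/\delta .
\]
We use the same notation in the variables $(t,x)$ and $x$. The Paley--Wiener estimates and Cauchy's inequalities on the polydisc of radius $8R$ give
\[
\Vert\chi_\eta\Vert_{4R}\leq Ce^{C_1/\delta}(1+|\eta|)^{-2d-N},
\]
with $C_1$ independent of $\delta$. Take $\delta:=C_0/s$, with $C_0$ so large that
\begin{equation}\label{delta}
2^{-s/d}\delta^{-2d}e^{2C_1/\delta}\leq\delta\qquad\mbox{for large }s.
\end{equation}

Let $(b_\eta)$ be a measurable family of polynomials in $\xi$, of degree at most $2d$ and with coefficients bounded by $\Lambda$. We claim that
\begin{equation}\label{key}
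b_\eta(\eta)+\Lambda\sum_{g\in\G_*}g^-(\eta)\geq0\ \mbox{ a.e.}\quad\Longrightarrow\quad
L_z\Big(\int b_\eta\chi_\eta^2\,d\eta\Big)\geq-C\Lambda\delta .
\end{equation}
The integrals here converge in the norm $\Vert\cdot\Vert_R$, so they commute with $L_z$.

Let $p_\eta:=b_\eta-\Lambda\sum g$, the sum being over those $g\in\G_*$ with $g(\eta)<0$. Expand $p_\eta$ in powers of $\zeta$. Its constant term $p_\eta(\eta)$ is nonnegative, and its other coefficients are at most $C\Lambda\delta(1+|\eta|^2)^d$ in absolute value. By Proposition \ref{aux}(a),
\[
\sigma_\eta:=p_\eta+C_2\Lambda\delta D_\eta,\qquad
D_\eta:=(1+|\eta|^2)^d\Big(1+\sum_i\zeta_i^{2d}\Big),
\]
is a sum of squares $\sum_lq_l^2$ with $\deg q_l\leq d$, for a suitable constant $C_2$. By equivalence of norms in degree $d$,
\[
\sum_l\Vert q_l\Vert_{2R}^2\leq C\int_{[-1,1]^N}\sigma_\eta\,d\xi\leq C\Lambda\delta^{-2d}(1+|\eta|)^{4d}.
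\]
Apply (\ref{pos}) to the terms $(q_l\chi_\eta)^2$ and $g\chi_\eta^2$, integrate in $\eta$ and use (\ref{delta}). We obtain
\[
L_z\Big(\int b_\eta\chi_\eta^2\,d\eta\Big)\geq-C\Lambda\delta-C_2\Lambda\delta\,L_z\Big(\int D_\eta\chi_\eta^2\,d\eta\Big).
\]
The last integral equals $\int(1+|\xi-\delta\zeta|^2)^d(1+\sum_i\zeta_i^{2d})\prod_i\kappa(\zeta_i)^2\,d\zeta$. This is a polynomial in $\xi$ of degree $2d$ with bounded coefficients, so (\ref{star}) proves (\ref{key}). The same statement holds for $y$ and $\Theta_*$.

\smallskip
\emph{Step 3: a penalized value function.} Let $\lambda:=\lambda_0+r\,\omega(1/r)$, where the constant $\lambda_0\geq1$ is chosen below. Let $\pi$ be the projection onto $[-R_1,R_1]^n$, and put
\[
\ell:=h+\lambda\sum_{g\in\G_*}g^-,\qquad\ell_T:=H+\lambda\sum_{\theta\in\Theta}\theta^-.
\]
Let $W$ be the value function on $[0,T]\times\RR^n$ of the problem with dynamics $f(t,\pi x,u)$, controls $|u|_\infty\leq R_1$, running cost $\ell(t,\pi x,u)$, terminal cost $\ell_T(\pi x)$ and no state constraint. These data are bounded and Lipschitz, so $W$ is bounded by $C\lambda$ and is $C\lambda$-Lipschitz. We claim that
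\begin{equation}\label{w0}
W(0,x_0)\geq\min\P-\omega(1/r).
\end{equation}

A trajectory from $x_0$ that stays in the cube is a process $\uu$, and its cost is at least $J(\uu)+\lambda\,\viol(\uu)$. Since $\omega$ is concave and nondecreasing, $\omega(\epsilon)\leq\omega(1/r)(1+r\epsilon)$. So (\ref{omega}) gives the bound. A trajectory that leaves the cube has bounded speed, so it spends a time at least $c'>0$ in the region $R_1-1\leq|x|_\infty\leq R_1$. By (\ref{far}), its cost is at least $c'\lambda-C$, which exceeds $\min\P$ if $\lambda_0$ is large. This proves (\ref{w0}).

Extend $W$ to all real $t$ by $W(t,x):=W(\bar t,x)+C_3\lambda(t-\bar t)$, where $\bar t$ is the point of $[0,T]$ nearest to $t$. For $\eta=(t',x',u')$ such that $W$ is differentiable at $(t',x')$, let
\[
b_\eta(\xi):=\partial_tW(t',x')+\langle f(\xi),\nabla_xW(t',x')\rangle+h(\xi).
\]
Its coefficients are bounded by $C\lambda$. If $|\eta|_\infty\leq R_1$, then $b_\eta(\eta)+\lambda\sum_{\G_*}g^-(\eta)\geq0$. This holds for $0<t'<T$ by the dynamic programming principle, and for $t'\notin[0,T]$ if $C_3$ is large. If $|\eta|_\infty>R_1$, then $b_\eta(\eta)\geq-C\lambda g_*^-(\eta)$ by (\ref{far}). So (\ref{key}) applies with $\Lambda=C\lambda$.

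\smallskip
\emph{Step 4: conclusion.} Let $\varphi(t,x):=\int W(t',x')\chi_{(t',x')}(t,x)^2\,dt'dx'$. This convolution is entire, with $\Vert\varphi\Vert_{4R}\leq C\lambda e^{2C_1/\delta}$, and $|\varphi-W|\leq C\lambda\delta$ at real points. Since the kernel has integral one in each variable, $h+A\varphi=\int b_\eta\chi_\eta^2\,d\eta$. Hence
\[
L_z(h+A\varphi)\geq-C\lambda\delta .
\]
Integrating first in $t'$ gives $\varphi_T=\int\widetilde W(x')\chi_{x'}^2\,dx'$, where $|\widetilde W(x')-\ell_T(\pi x')|\leq C_4\lambda\delta$. The polynomials $H(x)-\widetilde W(x')+C_4\lambda\delta$, indexed by $x'$, satisfy the hypothesis of (\ref{key}) for $\Theta_*$ with $\Lambda=C\lambda$. This follows from the definition of $\ell_T$ inside the cube, and from (\ref{far}) outside. As $L_y(1)=1$, we get
\[
L_y(H-\varphi_T)\geq-C\lambda\delta .
\]
Adding the two inequalities and using (\ref{liou}), (\ref{delta}) and (\ref{w0}),
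\[
L_z(h)+L_y(H)\geq\varphi(0,x_0)-C\lambda\delta\geq\min\P-\omega(1/r)-C\lambda\delta .
\]
Since $\delta\leq C/r$, Item (i) follows.

\medskip
We next prove Item (ii). Its first inequality is clear. Let $(\mu^\circ,\nu^\circ)$ be the given pair, with moments $(y^\circ,z^\circ)$, and let $a:=|\xi|^2/R_1^2$. Then $\Vert a\Vert_R\leq1/2$, and $a\leq1/2$ on the support of $\mu^\circ$.

Expand a polynomial $p$ of degree less than $r$ in the orthonormal Legendre basis of a cube on which $\mu^\circ$ dominates a multiple of Lebesgue measure. There are at most $r^N$ basis elements, each of norm $\Vert\cdot\Vert_R$ at most $C^r$. Hence, for some $c\in(0,1)$,
\[
\int(1-a)p^2\,d\mu^\circ\geq c^r\Vert p\Vert_R^2 .
\]
Choose $l=O(r)$ with $R4^{-l}\leq(c/3)^r$. If the integer $C$ is large, then (\ref{ball}) applies with this $l$ to every $(y,z)\in\F_{Cr}$. The same estimates hold for $y$ and $\nu^\circ$.

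It follows that the truncation of $(1-3^{-r})(y,z)+3^{-r}(y^\circ,z^\circ)$ is feasible for $\Q_r^{\rm ball}$. By (\ref{star}), its cost differs from that of $(y,z)$ by $O(3^{-r})$, which is at most $2^{-r}$ for large $r$. \qed

\end{document}
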